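# Quantum Heavy-Tailed Bandits with Faithful Rewards: Lower Bounds and the Price of Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study heavy-tailed bandits in which each action is a quantum procedure that can be run forwards and backwards. The assumption $\mathbb E|Y_a|^{1+\alpha}\le1$ describes this procedure on one reference input, but quantum algorithms run it on other inputs. We ask what regret is attainable if the rewards that the queries actually produce must also satisfy the assumption, up to a factor $\Lambda$. For $K$ arms, $T=nK$ rounds, every $\alpha>0$ and every $\Lambda\in[1,\infty]$, the minimax regret is
$$\Theta_\alpha\Big(T\big(n\min\{n,\sqrt\Lambda\}\big)^{-\alpha/(1+\alpha)}+K\log 2n\Big).$$
At $\Lambda=1$ this is $K^{\alpha/(1+\alpha)}T^{1/(1+\alpha)}$. For $\alpha\le1$, the known quantum speed-up therefore disappears, and retaining it requires inflating the moment by about $n^2$. For $\alpha>1$, the same rate beats the classical $\sqrt{KT}$, and we attain it with a policy whose every query has exactly the true reward distribution. We also show that distinguishing two distributions with such queries costs the inverse of their total variation distance, and we extend the regret bounds to linear bandits.

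## 1 Introduction

Heavy-tailed bandits model decisions whose value depends on rare, large rewards. Under a bounded moment of order $1+\alpha\le2$, the classical minimax regret is of order $K^{\alpha/(1+\alpha)}T^{1/(1+\alpha)}$ (Bubeck et al., 2013; Wei & Srivastava, 2021). Higher moments bring no further gain, since even bounded rewards force regret $\sqrt{KT}$.

Quantum access improves these rates. Wan et al. (2023) obtained logarithmic regret for bounded rewards, and Wu et al. (2023) treated heavy tails. Anonymous (2026), hereafter QHTB, showed that the quantum rate for $\alpha\le1$ is $K^{2\alpha/(1+\alpha)}T^{(1-\alpha)/(1+\alpha)}$ up to logarithmic factors. These results credit every query with the mean reward of its action.

Classically, that credit is the expected reward of the round. A quantum query need not behave this way. In the hard instances of QHTB, an action pays a huge reward with tiny probability. Amplitude amplification detects the reward by making it appear with constant probability. The reward register then lies far outside the moment class that defines the problem. This raises a question:

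> *How much of the quantum advantage survives if the rewards that the learner generates must obey the heavy-tail assumption?*

We answer it up to constants depending only on $\alpha$. Call a policy *faithful* if each query has exactly the reward distribution of its action.

- **The heavy-tailed speed-up requires amplification.** For $\alpha\le1$, a policy whose forward queries respect the moment bound has classical minimax regret. The same holds if those queries merely have the credited mean. Backward queries, circuit depth and quantum memory are unrestricted.
- **Faithful policies beat classical ones exactly when $\alpha>1$.** Their minimax regret is $K^{\alpha/(1+\alpha)}T^{1/(1+\alpha)}$ for all $\alpha>0$, and is logarithmic for bounded rewards.
- **A complete trade-off.** We determine the minimax regret for every allowed inflation $\Lambda$. The case $\Lambda=\infty$ removes the logarithmic gap in the multi-armed bounds of QHTB.
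- **An explanation by total variation.** Two distributions at Hellinger distance $H$ can be distinguished with $\Theta(H^{-2})$ samples or $\Theta(H^{-1})$ quantum queries (Belovs, 2019). With faithful queries, we show that the answer is $\Theta(1/\mathrm{TV})$.

**Table 1:** Orders of minimax multi-armed regret. The last row was known up to logarithmic factors.

| Policy | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| Classical | $K^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}}$ | $\sqrt{KT}$ | $\sqrt{KT}$ |
| Quantum, faithful (*ours*) | $K^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}}$ | $\sqrt{KT}$ | $K^{\frac{\alpha}{1+\alpha}}T^{\frac1{1+\alpha}}$ |
| Quantum, unrestricted | $K^{\frac{2\alpha}{1+\alpha}}T^{\frac{1-\alpha}{1+\alpha}}$ | $K\log\frac{2T}K$ | $K\log\frac{2T}K$ |

Appendix A discusses related work. Appendices B–D contain the proofs.

## 2 Problem Setting

### 2.1 Heavy-tailed bandits

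The learner knows $\alpha>0$ and the horizon $T$. Action $a$ has a reward distribution $p_a$ on a finite set $\Omega_a\subset\mathbb R$, with mean $\mu(a)$ and
$$\sum_y p_a(y)|y|^{1+\alpha}\le1.\tag{1}$$
Let $\mu^*=\max_a\mu(a)$ and $\Delta(a)=\mu^*-\mu(a)$. The regret is $\mathsf{Reg}_T=\mathbb E\sum_{t\le T}\Delta(a_t)$.

A multi-armed bandit has $K$ actions, with $T\ge K\ge2$. A linear bandit has a compact action set in the unit ball of $\mathbb R^d$, and $\mu(a)=a^\top\theta$ with $\|\theta\|_2\le1$.

### 2.2 Quantum reward-oracle model

We use the model of QHTB. The oracle of action $a$ is a unitary $\mathcal O_a$ on an auxiliary register and a reward register with basis $\{|y\rangle:y\in\Omega_a\}$. On a known reference input,
$$\mathcal O_a|0\rangle=\psi_a:=\sum_y\sqrt{p_a(y)}\,|y\rangle|\psi_{a,y}\rangle .$$
The unit vectors $\psi_{a,y}$ and the action on other inputs belong to the instance.

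In each round, the learner classically chooses an action and a direction. It applies $\mathcal O_a$ (forward) or $\mathcal O_a^\dagger$ (backward). Arbitrary oracle-independent quantum operations are allowed between rounds. The *transcript* $\mathcal T_t$ lists the actions and directions through round $t$.

### 2.3 Payouts

The *payout* $Y_t$ is the result of measuring the reward register on the output side of query $t$. This means just after a forward query, or just before a backward one. The measurement is hypothetical: it describes what an auditor who inspects round $t$ alone would see.

**Definition 2.1.** Let $\Lambda\in[1,\infty]$, where $\Lambda=\infty$ imposes no restriction.

- A policy is *$\Lambda$-bounded* if $\mathbb E[|Y_t|^{1+\alpha}\mid\mathcal T_t]\le\Lambda$ in every forward round, on every instance.
- A policy is *$\Lambda$-faithful* if $\Pr(Y_t=y\mid\mathcal T_t)\le\Lambda p_{a_t}(y)$ for all $y$, in every round, on every instance.

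Every $\Lambda$-faithful policy is $\Lambda$-bounded. Our lower bounds assume only the weaker condition, and our algorithms meet the stronger one. A $1$-faithful policy is called *faithful*; its payout has exactly the law $p_{a_t}$. Classical policies are faithful.

With $n=T/K$, define
$$\mathsf R(K,T,\Lambda)=T\big(n\min\{n,\sqrt\Lambda\}\big)^{-\frac{\alpha}{1+\alpha}}+K\log 2n .$$

## 3 Multi-Armed Bandits

### 3.1 Minimax lower bound

**Theorem 3.1 (Lower bound).** *There is a universal $c>0$ such that every $\Lambda$-bounded policy has $\mathsf{Reg}_T\ge c\,\mathsf R(K,T,\Lambda)$ on some instance satisfying (1). The bound with $\Lambda=1$ also holds for every policy whose forward rounds always satisfy $\mathbb E[Y_t\mid\mathcal T_t]=\mu(a_t)$.*

*Proof sketch.* Consider an action that pays $B$ with probability $p/2$ or $p$, where $pB^{1+\alpha}=1$. The two oracles are at distance about $\sqrt p$, which gives the unrestricted bound.

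A query makes this much progress only if the reward $B$ is present with constant probability. If it is present with probability $x$, the progress is $O(p+\sqrt{px})$. The moment condition gives $x\le\Lambda p$ in forward rounds.

To control backward rounds, we attach a random quantum state to each reward. This state cannot be cloned, so on average the learner cannot return it more often than the oracle issues it. Testing therefore takes $\Omega(1/\min\{\sqrt p,\,p\sqrt\Lambda\})$ queries. The full proof is in Appendix B.1. ∎

**Remark 3.2 (The cost of the known rates).** Let $\alpha\le1$. By Theorem 3.1, a policy attaining the rate of QHTB has, on some instance and in some round, conditional payout moment $\widetilde\Omega((T/K)^2)$. In particular, logarithmic regret under a second-moment bound requires inflating that moment by this factor.

Averaging the constraint over time does not restore the horizon exponent. Suppose only that the expected forward payout moments sum to at most $\Lambda T$. Then Theorem 3.1 holds with $2K\Lambda$ in place of $\Lambda$.

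### 3.2 Algorithms and regret bounds

A procedure has a *fixed schedule* if the number and directions of its queries are determined in advance. The upper bound rests on the following estimator.

**Theorem 3.3 (Mean estimation with limited amplification).** *Let $f$ be a known function with $|f|\le B$ and $\mathbb E f(Y_a)^2\le\sigma^2$. For $\epsilon>0$ and $\delta\in(0,1/2]$, there is a $\Lambda$-faithful procedure with a fixed schedule of*
$$O\Big(\frac{\sigma+B/\sqrt\Lambda}{\epsilon}\log\frac1\delta\Big)$$
*queries that estimates $\mathbb Ef(Y_a)$ with absolute error $e$ satisfying*
$$\mathbb E\big[e\,\mathbf 1\{e>\epsilon\}\big]\le\delta\epsilon.\tag{2}$$
*In particular, $\Pr(e>\epsilon)\le\delta$.*

For $\Lambda=1$, we encode the mean in a biased coin, prepare two copies, and measure both coins. If they disagree, the first coin is uniform, as in von Neumann's trick. Its state is then maximally mixed on the plane in which Grover's iteration rotates, so no rotation changes what the auditor sees. The learner can nevertheless measure the rotation angle by phase estimation. If the coins agree, the learner idles by running the oracle backwards and forwards.

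To handle heavy tails, set
$$q=\frac{1+\alpha}\alpha,\qquad q_0=\max\{1,q/2\},\qquad Q(\epsilon)=\epsilon^{-q_0}+\frac{\epsilon^{-q}}{\sqrt\Lambda}.$$
Truncation gives a $\Lambda$-faithful estimator $\mathrm{Est}(a,\epsilon,\delta)$ of $\mu(a)$. It satisfies (2) and uses $O_\alpha(Q(\epsilon)\log(1/\delta))$ queries (Corollary B.4). Define
$$\epsilon_*=\max\Big\{\frac1n,\ \big(n\min\{n,\sqrt\Lambda\}\big)^{-1/q}\Big\},\qquad J=\lfloor\log_2(1/\epsilon_*)\rfloor.\tag{3}$$

**Algorithm 1** Upper confidence bounds with limited amplification

1. Set $\epsilon_\ell=2^{-\ell}$ and $\delta_\ell=2^{-1-(q+1)|\ell-J|}$ for $\ell\ge0$.
2. Give each action level $\ell_a=0$ and estimate $\widehat\mu_a=0$.
3. Choose $a$ maximizing $\widehat\mu_a+\epsilon_{\ell_a}$. Increase $\ell_a$ by one and set $\widehat\mu_a\leftarrow\mathrm{Est}(a,\epsilon_{\ell_a},\delta_{\ell_a})$, using fresh registers.
4. Repeat Step 3, stopping as soon as $T$ queries have been made.

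**Theorem 3.4 (Upper bound).** *Algorithm 1 is $\Lambda$-faithful and has $\mathsf{Reg}_T=O_\alpha(\mathsf R(K,T,\Lambda))$. If rewards lie in $[-1,1]$, its version with $q=\Lambda=1$ and no truncation is faithful and has regret $O(K\log2n)$.*

Theorems 3.1 and 3.4 show that both policy classes in Definition 2.1 have minimax regret $\Theta_\alpha(\mathsf R(K,T,\Lambda))$.

## 4 Linear Bandits

The embedding and the elimination scheme of QHTB carry these results to linear rewards. Here $T\ge d\ge2$ and $n=T/d$.

### 4.1 Lower bound

**Theorem 4.1.** *There is a set of $d$ actions on which every $\Lambda$-bounded policy has worst-case regret $\Omega_\alpha\big(T(n\min\{n,\sqrt\Lambda\})^{-\alpha/(1+\alpha)}\big)$.*

### 4.2 Regret bound

**Theorem 4.2.** *For every compact action set, some $\Lambda$-faithful policy has regret $O_\alpha(\sqrt d\,\mathsf R(d,T,\Lambda)\log^2T)$.*

The optimal horizon exponent of faithful linear bandits is thus $1/(1+\alpha)$ for every $\alpha>0$. We do not determine the optimal dimension exponent.

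## 5 Distinguishing Two Distributions

For distinct distributions $P_0,P_1$ on a finite set, define
$$\mathsf D_\Lambda=\max\big\{\mathbb E_{P_1}f-\mathbb E_{P_0}f:\ |f|\le\sqrt\Lambda,\ \mathbb E_{P_0}f^2\le1,\ \mathbb E_{P_1}f^2\le1\big\}.$$

**Theorem 5.1.** *A $\Lambda$-faithful procedure that distinguishes every oracle for $P_0$ from every oracle for $P_1$, with error at most $1/3$, needs $\Omega(1/\mathsf D_\Lambda)$ queries, and $O(1/\mathsf D_\Lambda)$ suffice. The constants are universal. In particular, faithful testing has complexity $\Theta(1/\mathrm{TV}(P_0,P_1))$.*

The inequalities $H^2\lesssim\mathrm{TV}\lesssim H$ therefore compare three access models: sampling, faithful queries and unrestricted queries. For nearly fair coins, $\mathrm{TV}\asymp H$ and faithfulness is free. For the rare events behind heavy-tailed lower bounds, $\mathrm{TV}\asymp H^2$ and the speed-up vanishes.

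## 6 Conclusion

The quantum speed-up for heavy-tailed bandits depends on generating rewards that violate the heavy-tail assumption, and we have determined how regret trades off against this violation. Without any violation, quantum access extends the classical rate $K^{\alpha/(1+\alpha)}T^{1/(1+\alpha)}$ past $\alpha=1$. Our guarantees concern the payout of each single round. We do not claim that all payouts can be measured in one run without disturbing the learner.

## A Related Work

**Quantum bandits.** QHTB is the closest work. We use its rare-event distributions, linear embedding and design-based elimination. Liu et al. (2026) determined the bounded-reward rate $\Theta(K\log(1+T/K))$. Our regret analysis follows their use of estimator tail bounds and the MOSS strategy of Audibert & Bubeck (2009). Neither QHTB nor Liu et al. restrict payouts. Buchholz et al. (2025) remove the quantum advantage by making the reward randomness incoherent, whereas our oracle stays unitary.

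**Quantum mean estimation.** The complex-phase Grover operator in Lemma B.3, its approximate fixed vector, and the binary search are due to Kothari & O'Donnell (2023). Nondestructive amplitude estimation restores a state at the end of a computation (Cornelissen & Hamoudi, 2023). Lemma B.2 instead controls every query, using the pairing trick of von Neumann (1951). The case $\Lambda=\infty$ of Theorem 5.1 is due to Belovs (2019).

**Restricted quantum queries.** Other restrictions concern depth (Giurgica-Tiron et al., 2022), inverses (Tang & Wright, 2025), energy (Chen & Yang, 2025) and triggering a bomb (Lin & Lin, 2015). Limiting depth also limits amplification, but constant depth gives only classical rates. Our faithful policies use long coherent computations. Our lower bound combines the inner-product method of Ambainis (2002) with the cloning bound of Werner (1998).

## B Omitted Proofs for Multi-Armed Bandits

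### B.1 Minimax lower bound

#### B.1.1 A payout-weighted hybrid bound

Let $N_a$ be the total number of queries to action $a$.

**Lemma B.1.** *Let $P_0\ne P_1$ be distributions on a finite set $\Omega$. Put $b_y=|\sqrt{P_1(y)}-\sqrt{P_0(y)}|$ and $h=\frac12\sum_yb_y^2$. For integers $T\ge m\ge1$, there is a random pair of oracles $\mathcal O^{(0)},\mathcal O^{(1)}$ for $P_0,P_1$ with the following property.*

*Under hypothesis $j$, give action $a$ the oracle $\mathcal O^{(j)}$. Give the other actions oracles independent of this pair and of $j$. For any $T$-round policy, let*
$$F_j(y)=\sum_t{\Pr}_j\big(\text{round $t$ is forward and among the first $m$ queries to $a$, and }Y_t=y\big).$$
*Then every event $E\subseteq\{N_a\le m\}$ of the learner's classical record satisfies*
$$|{\Pr}_0(E)-{\Pr}_1(E)|^2\le2hm+3\sqrt m\sum_{j=0}^1\sum_yb_y\sqrt{F_j(y)}+\frac1{100}.\tag{4}$$
*All probabilities include the choice of oracles.*

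*Proof.* **Construction.** Take the auxiliary space to be $\mathbb C^2\oplus H_1\oplus\dots\oplus H_m$, where each $H_i$ has a large dimension $r$. One basis vector of $\mathbb C^2$ serves in the reference input; call the other $|e\rangle$.

For $y\in\Omega$, put $\xi_{y,0}=\xi_{y,m+1}=|y\rangle|e\rangle$. For $1\le i\le m$, let $\xi_{y,i}$ be a Haar-random unit vector in $|y\rangle\otimes H_i$. Let $\phi_y$ be a uniform phase. All choices are independent. Define
$$S=I-\sum_y\sum_{i=0}^m\xi_{y,i}\xi_{y,i}^*+\sum_y\Big(e^{\mathrm i\phi_y}\xi_{y,1}\xi_{y,0}^*+\sum_{i=1}^m\xi_{y,i+1}\xi_{y,i}^*\Big).\tag{5}$$
For each $y$, this unitary shifts a cycle with $m+1$ edges, where edge $i$ leads from $\xi_{y,i}$ to $\xi_{y,i+1}$.

Let $\omega_j=\sum_y\sqrt{P_j(y)}\,\xi_{y,0}$. Fix a unitary $C_0$ with $C_0|0\rangle=\omega_0$. Let $C_1$ be $C_0$ followed by the plane rotation taking $\omega_0$ to $\omega_1$. Set $\mathcal O^{(j)}=SC_j$. Then
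$$\psi_j:=\mathcal O^{(j)}|0\rangle=\sum_y\sqrt{P_j(y)}\,e^{\mathrm i\phi_y}\xi_{y,1},$$
so $\mathcal O^{(j)}$ encodes $P_j$. Moreover, $W=\mathcal O^{(1)}\mathcal O^{(0)\dagger}$ is the plane rotation taking $\psi_0$ to $\psi_1$.

Replace all queries to $a$ after the $m$th by the identity. This changes neither $\Pr_j(E)$ nor $F_j$. Purify the policy, keeping a permanent record of its transcript, and let $\Phi_j$ be its final state.

Consider the part of the state in which round $t$ is among the first $m$ queries to $a$. Let $\Xi^+_{j,t}$ be its forward component just after the query. Let $\Xi^-_{j,t}$ be its backward component just before the query. Then $\sum_{t,\pm}\|\Xi^\pm_{j,t}\|^2\le m$. Define
$$X_j^\pm(y)=\sum_t\|\xi_{y,1}^*\Xi^\pm_{j,t}\|^2,$$
where $\xi_{y,1}^*$ acts on the queried register. Since $\xi_{y,1}$ has reward $y$, we have $\mathbb EX_j^+(y)\le F_j(y)$.

**Step 1: forward queries control backward queries.** We claim that
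$$\mathbb EX_j^-(y)\le\mathbb EX_j^+(y)+o(1)\qquad(r\to\infty),\tag{6}$$
uniformly over policies and over the other oracles.

Fix $j$ and $y$, and put $\Gamma=\xi_{y,1}\xi_{y,1}^*$. By (5),
$$-\mathrm i\partial_{\phi_y}\mathcal O^{(j)}=\Gamma\mathcal O^{(j)},\qquad-\mathrm i\partial_{\phi_y}\mathcal O^{(j)\dagger}=-\mathcal O^{(j)\dagger}\Gamma.$$
The product rule gives $\langle\Phi_j,-\mathrm i\partial_{\phi_y}\Phi_j\rangle=X_j^+(y)-X_j^-(y)$. Write $\Phi_j=\sum_{|c|\le m}e^{\mathrm ic\phi_y}\Phi^{(c)}$, with $\Phi^{(c)}$ not depending on $\phi_y$. Averaging yields
$$\mathbb E[X_j^+(y)-X_j^-(y)]=\sum_cc\,\mathbb E\|\Phi^{(c)}\|^2.$$
It suffices to show that $\mathbb E\|\Phi^{(c)}\|^2\to0$ for $c<0$.

Split every round into three branches: a forward query to $a$, a backward query to $a$, and everything else. Expand $S$ and $S^\dagger$ by (5). This writes $\Phi_j$ as a sum of terms whose number is bounded in terms of $|\Omega|,m,T$. A nonzero term uses at most $m$ summands of $S$ or $S^\dagger$.

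For such a term, let $c_i$ be its number of forward crossings of edge $i$ of cycle $y$, minus its number of backward crossings. The term contributes to $\Phi^{(c_0)}$. Some edge of the cycle is unused. Hence $c_0<0$ implies $c_{i-1}<c_i$ for some $1\le i\le m$.

The vector $\xi=\xi_{y,i}$ then occurs $k$ times and $\xi^*$ occurs $l\le m$ times, with $l-k=c_i-c_{i-1}>0$. Fix all randomness except $\xi$. Supply the $k$ copies of $\xi$ at the start and postpone the $l$ contractions with $\xi^*$ to the end. The term becomes
$$\big((\xi^*)^{\otimes l}\otimes I\big)A\,\xi^{\otimes k},$$
where $\|A\|\le1$ and $A$ does not depend on $\xi$.

Let $\Pi_k$ project onto the symmetric subspace of $(\mathbb C^r)^{\otimes k}$, which has dimension $s_k=\binom{r+k-1}{k}$. We have $(\xi\xi^*)^{\otimes k}\preceq\Pi_k$ and $\mathbb E(\xi\xi^*)^{\otimes l}=\Pi_l/s_l$. The expected squared norm of the term is therefore at most
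$$\frac{\operatorname{Tr}(A\Pi_kA^*)}{s_l}\le\frac{s_k}{s_l}\le\frac{l}{r+l-1}\le\frac mr .$$
This proves (6).

**Step 2: progress.** Let $\zeta=\psi_1-\psi_0$, and let $\Pi$ project onto the span of $\psi_0,\psi_1$. Since $\langle\psi_0,\psi_1\rangle=1-h$,
$$I-W^\dagger=h\Pi+\zeta\psi_0^*-\psi_0\zeta^*.$$
The inner product of the two runs starts at $1$. In round $t$ it changes by
$$\langle\Xi^+_{0,t},(I-W^\dagger)\Xi^+_{1,t}\rangle-\langle\Xi^-_{0,t},(I-W^\dagger)\Xi^-_{1,t}\rangle.$$
Also $\|\zeta^*\Xi\|\le\sum_yb_y\|\xi_{y,1}^*\Xi\|$ for every vector $\Xi$. Summing over rounds and applying Cauchy–Schwarz gives
$$1-|\langle\Phi_0,\Phi_1\rangle|\le hm+\sqrt m\sum_{j,y}b_y\sqrt{X_j^+(y)+X_j^-(y)}.$$
For fixed oracles, the squared difference between the two probabilities of $E$ is at most $1-|\langle\Phi_0,\Phi_1\rangle|^2$. This is at most twice the left side above. Average using Jensen's inequality and (6), note that $2\sqrt2<3$, and take $r$ large. ∎

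#### B.1.2 Bandit reduction

*Proof of Theorem 3.1.* Let $m=\lfloor n\rfloor$. Choose
$$0<p\le\frac{10^{-4}}{n\min\{n,\sqrt\Lambda\}},\qquad B=p^{-1/(1+\alpha)}.\tag{7}$$
All rewards lie in $\{0,B\}$. Action $1$ pays $B$ with probability $3p/4$. Let $P_0$ and $P_1$ pay $B$ with probabilities $p/2$ and $p$. All three distributions satisfy (1).

Draw an independent pair from Lemma B.1 for each action $a\ge2$. The null instance uses the oracle for $P_0$ at all these actions. Alternative $a$ switches action $a$ to its oracle for $P_1$. In every instance, each suboptimal gap is at least $\Delta=pB/4$.

Suppose that the average null regret is below $\Delta T/16$. Then some $a\ge2$ has
$$\mathbb E_0N_a\le\frac{T}{16(K-1)}\le\frac n8.$$
For $E=\{N_a\le m\}$, Markov's inequality gives $\Pr_0(E)\ge7/8$.

In forward rounds, $\Lambda$-boundedness gives $\Pr(Y_t=B\mid\mathcal T_t)\le\Lambda p$. The transcript determines whether a round is among the first $m$ queries to $a$. Hence
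$$F_j(B)\le m\min\{1,\Lambda p\},\qquad F_j(0)\le m.\tag{8}$$
Put $\gamma=\min\{\sqrt p,\,p\sqrt\Lambda\}$. By (7), $p\le\gamma\le1/(100n)$. We also have $h\le p$, $b_0\le p$ and $b_B\le\sqrt p$. The right side of (4) is therefore at most $14m\gamma+1/100<1/4$.

It follows that $E$ has probability at least $3/8$ under alternative $a$. On $E$, at least $T/2$ rounds are suboptimal, so the average regret is at least $3\Delta T/16$.

In either case, some instance has regret at least
$$\Delta T/16=Tp^{\alpha/(1+\alpha)}/64.$$
Equality in (7) gives the first term of $\mathsf R$.

For the second term, Liu et al. (2026) prove that every quantum policy has regret $\Omega(K\log(1+T/K))$ on some instance with rewards in $\{0,1\}$. Such instances satisfy (1). Taking the worse of the two instances proves the bound.

If instead $\mathbb E[Y_t\mid\mathcal T_t]=\mu(a_t)$ in forward rounds, then $\Pr(Y_t=B\mid\mathcal T_t)=\mu(a_t)/B\le p$. So (8) holds with $\Lambda=1$. Under the averaged constraint of Remark 3.2, $F_j(B)\le\Lambda pT\le2K\Lambda pm$. So (8) holds with $2K\Lambda$. ∎

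### B.2 Upper-bound details

#### B.2.1 Faithful amplitude estimation

Fix one oracle $\mathcal O$, with reward law $p$ and $\psi=\mathcal O|0\rangle$. We use two kinds of gates.

- A *diagonal gate* is an oracle-independent unitary on ancillas, controlled by the reward value.
- A *reflection* is $I-2\psi\psi^*\otimes P$, where $P$ is an ancilla projector. It is implemented as $\mathcal O(I-2|0\rangle\langle0|\otimes P)\mathcal O^\dagger$, without controlled oracle calls.

A *$k$-circuit* $V$ consists of one call to $\mathcal O$, followed by diagonal gates and $k$ reflections. One ancilla qubit is its *flag*. Let $z$ be the probability that the flag is $1$ in $V|0\rangle$.

**Lemma B.2.** *Suppose $z\in[1/4,3/4]$ and $\tau,\delta\in(0,1/2]$. There is a $(4k+1)^2$-faithful procedure that estimates $z$ within $\tau$ with probability at least $1-\delta$. It has a fixed schedule of $O((k+1)\tau^{-1}\log(1/\delta))$ queries.*

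*Proof.* Decompose $\Psi=V|0\rangle=\sqrt{1-z}\,\Psi_0+\sqrt z\,\Psi_1$ according to the flag. Let $Z$ be the Pauli operator on the flag, and let $M=\lceil\pi/\tau\rceil$. One *trial* runs as follows.

1. Prepare two copies of $\Psi$ and measure their flags $b,b'$. Keep the first copy. Call the trial *active* if $b\ne b'$.
2. Prepare a counter $c$ in uniform superposition over $\{0,\dots,M-1\}$.
3. For $s=1,\dots,M-1$, apply $Z$, $V^\dagger$, $2|0\rangle\langle0|-I$ and $V$, in that order. The first and third gates are controlled on "active and $c\ge s$". The other two are always applied.
4. Apply the inverse Fourier transform to the counter and measure it, obtaining $c'$. If the trial is active, report $\sin^2(\pi c'/M)$.

*Accuracy.* An active trial performs phase estimation of $(2\Psi\Psi^*-I)Z$. On the span of $\Psi_0,\Psi_1$, this operator has eigenvalues $e^{\pm2\mathrm i\vartheta}$, where $\sin^2\vartheta=z$.

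On either eigenvector, $\pi c'/M$ is within $\pi/M$ of $\pm\vartheta$ modulo $\pi$ with probability at least $8/\pi^2$ (Brassard et al., 2002, Theorem 11). On $\Psi_b$, the outcome law is a mixture of these two laws. Since $\sin^2$ is $1$-Lipschitz, an active trial is $\tau$-accurate with probability at least $8/\pi^2$.

A trial is active with probability $2z(1-z)\ge3/8$. Score accurate reports $+1$, inaccurate reports $-1$, and inactive trials $0$. The expected score is at least $\frac38(16/\pi^2-1)>1/5$. By Hoeffding's inequality, the total score of $O(\log(1/\delta))$ independent trials is positive with probability at least $1-\delta$. The median report is then accurate. If there are no reports, output $1/2$.

*Payouts.* Let $\Pi$ project onto the span of $\Psi_0,\Psi_1$. After Step 1, the kept copy has average state
$$\rho=\underbrace{(1-z)^2\Psi_0\Psi_0^*+z^2\Psi_1\Psi_1^*}_{\text{inactive}}+\underbrace{z(1-z)\Pi}_{\text{active}}=\tfrac12\big(\Psi\Psi^*+Z\Psi\Psi^*Z\big).$$
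During Step 3, the counter is used only as a control. We may therefore treat it as classical when computing the reduced state of the kept copy.

Both $Z$ and $2\Psi\Psi^*-I$ commute with $\Pi$, and the inactive part undergoes $VV^\dagger=I$. So the reduced state equals $\rho$ before every $V^\dagger$ and after every $V$ in Step 3. Inside these circuits, the state is obtained from $\rho$ by undoing part of $V$.

Consequently, each payout is read from a mixture of states obtained from $\psi\otimes|0\rangle$ by diagonal gates and at most $2k$ reflections. This also covers Step 1. Each such state has the form
$$\sum_y\sqrt{p(y)}\,|y\rangle|\psi_y\rangle\otimes x(y),\qquad\sum_yp(y)\|x(y)\|^2=1.$$
Initially $\|x(y)\|=1$, and diagonal gates preserve these norms. A reflection subtracts $2P\sum_{y'}p(y')x(y')$ from each $x(y)$, and this vector has norm at most $2$. Hence $\|x(y)\|\le4k+1$, and the payout equals $y$ with probability at most $(4k+1)^2p(y)$. ∎

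#### B.2.2 Mean estimation

The next circuit detects the sign of an arbitrarily small mean using a limited number of reflections.

**Lemma B.3.** *Let $g$ be a real function with $|g|\le L$, where $L\geq 1$, and let $k\ge1$ be an integer. There is a $(\lceil L/2\rceil+k)$-circuit with $z\in[1/4,3/4]$ for every oracle. If $\mathbb Eg^2\le1$ and $\mu_g:=\mathbb Eg$ satisfies $k|\mu_g|\le1/2$, then*
$$\operatorname{sgn}(\mu_g)\,(z-\tfrac12)\ge k|\mu_g|/16.$$

*Proof.* Regard $g$ as a multiplication operator on the reward register. Following Kothari & O'Donnell (2023), put
$$v=(1+\mathrm ig)\psi,\qquad U=(2\psi\psi^*-I)\frac{1-\mathrm ig}{1+\mathrm ig}.$$
Direct calculation gives $Uv=v-2\mathrm i\mu_g\psi$. Under the hypotheses, $1\le\|v\|^2\le2$.

Let $j=\lceil L/2\rceil$ and $N=2j+1\ge\sqrt{1+L^2}$. A diagonal gate gives a herald qubit amplitude $(1+\mathrm ig(y))/N$ on $|1\rangle$. Apply $j$ rounds of amplitude amplification, each using one reflection. The herald is then $1$ with probability $\sin^2(N\arcsin(\|v\|/N))$. The angle lies in $[1,\pi/\sqrt2]$, so this probability is at least $1/2$. Conditional on the herald, the state is exactly $v/\|v\|$.

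Next run a Hadamard test of $U^k$, which uses $k$ reflections. Choose its basis so that, conditional on the herald, its outcome $\chi\in\{\pm1\}$ has mean $-\operatorname{Im}\langle v,U^kv\rangle/\|v\|^2$. Rotate the flag to have probability $1/2+\chi/4$ if the herald is $1$, and $1/2$ otherwise. All these steps are coherent, and they always give $z\in[1/4,3/4]$.

Telescoping gives $U^kv=v-2\mathrm i\mu_g\sum_{s=0}^{k-1}U^s\psi$. Thus
$$-\operatorname{Im}\langle v,U^kv\rangle=2\mu_g\sum_{s=0}^{k-1}\operatorname{Re}\langle U^{-s}v,\psi\rangle.$$
Now $\operatorname{Re}\langle v,\psi\rangle=1$ and $\|U^{-s}v-v\|\le2s|\mu_g|$. The sum is therefore at least $k-k(k-1)|\mu_g|\ge k/2$. It follows that $\operatorname{sgn}(\mu_g)(z-\frac12)\ge\frac14\cdot\frac12\cdot\frac{k|\mu_g|}2$. ∎

*Proof of Theorem 3.3.* Rescale so that $\sigma+B/\sqrt\Lambda=1/8$, and let $\mu=\mathbb Ef$. Maintain an interval $[c-w,c+w]$, starting with $c=0$ and $w=1/8$.

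While $w>\epsilon$, guess the sign of $\mu-c$, move $c$ by $w/4$ in that direction, and replace $w$ by $3w/4$. Finally output $c$. The intervals are nested. An interval containing $\mu$ can lose it only through a wrong guess when $w/2\le|\mu-c|\le w$. Throughout,
$$|f-c|\le\sqrt\Lambda/4,\qquad\mathbb E(f-c)^2\le1/16.$$
Each guess estimates a flag probability by Lemma B.2 and compares it with $1/2$.

*Case $\Lambda<1024$.* Use the $0$-circuit whose flag has probability $1/2+(f(y)-c)/32\in[1/4,3/4]$ given reward $y$. Accuracy $\tau=w/128$ suffices. The procedure is faithful.

*Case $\Lambda\ge1024$.* Put
$$L=\min\{\sqrt\Lambda/4,\,1/w\}\ge8,\qquad k=\lfloor L/4\rfloor\ge L/8,\qquad g=(f-c)\mathbf 1\{|f-c|\le L\}.$$
If $L=\sqrt\Lambda/4$, truncation has no effect. Otherwise its bias is at most $\mathbb E(f-c)^2/L\le w/16$. So when $w/2\le|\mu-c|\le w$, the mean $\mu_g$ has the sign of $\mu-c$ and satisfies $w/4\le|\mu_g|\le2w$.

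Then $k|\mu_g|\le1/2$. Lemma B.3 gives $|z-1/2|\ge Lw/512$ with the correct sign, so accuracy $\tau=Lw/1024$ suffices. The circuit has $k'\le3L/4+1$ reflections, and
$$4k'+1\le3L+5\le4L\le\sqrt\Lambda.$$
The procedure is therefore $\Lambda$-faithful.

In both cases, a guess with failure probability $\delta'$ costs $O(w^{-1}\log(1/\delta'))$ queries. Its schedule does not depend on earlier outcomes. Its payout guarantee holds whatever those outcomes were.

Take $\delta'=\frac\delta8(\epsilon/w)^2$. The radii decrease geometrically, so the total cost is $O(\epsilon^{-1}\log(1/\delta))$. If $\mu$ is first lost at radius $w$, the final error is at most $2w$. If it is never lost, the error is at most $\epsilon$. Summing over the radii used,
$$\mathbb E[e\,\mathbf 1\{e>\epsilon\}]\le\sum_w2w\cdot\frac\delta8\Big(\frac\epsilon w\Big)^2=\frac{\delta\epsilon}4\sum_w\frac\epsilon w\le\delta\epsilon.\qquad∎$$

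**Corollary B.4.** *Under (1), for $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is a $\Lambda$-faithful estimator $\mathrm{Est}(a,\epsilon,\delta)$ of $\mu(a)$ satisfying (2). It has a fixed schedule of $O_\alpha(Q(\epsilon)\log(1/\delta))$ queries.*

*Proof.* Take $f(y)=y\mathbf 1\{|y|\le B\}$ with $B=(2/\epsilon)^{1/\alpha}$. The bias is at most $B^{-\alpha}=\epsilon/2$, and $\mathbb Ef^2\le\sigma^2:=\max\{1,B^{1-\alpha}\}$. Hence $(\sigma+B/\sqrt\Lambda)/\epsilon=O_\alpha(Q(\epsilon))$.

Apply Theorem 3.3 with accuracy $\epsilon/2$, and call its error $e'$. If the total error $e$ exceeds $\epsilon$, then $e'>\epsilon/2$ and $e\le2e'$. This gives (2). ∎

#### B.2.3 Regret analysis

*Proof of Theorem 3.4.* Condition on the outputs of all earlier estimator calls. The current call has a fixed schedule, so the transcript is then determined throughout that call. Its payouts obey the $\Lambda$-faithfulness bound. Averaging shows that the policy is $\Lambda$-faithful.

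By (3), we have $\epsilon_*\le\epsilon_J<2\epsilon_*$, $Q(\epsilon_J)\le2n$ and $J\le\log_2n$. Regard the estimates for all actions and levels as drawn in advance, and write $e_{a,\ell}$ for their absolute errors. They satisfy (2) with $(\epsilon_\ell,\delta_\ell)$. This includes $\ell=0$, because $|\mu(a)|\le1$.

Fix an optimal action $a^*$ and put
$$G=\sum_\ell e_{a^*,\ell}\mathbf 1\{e_{a^*,\ell}>\epsilon_\ell\}.$$
The index of $a^*$ is always at least $\mu^*-G$, and $\mathbb EG\le\sum_\ell\delta_\ell\epsilon_\ell=O(\epsilon_J)$. Actions with gap at most $2G+8\epsilon_J$ therefore contribute $O(T\epsilon_J)$ expected regret in total.

Now fix an action $a$ with gap $\Delta>8\epsilon_J$, and consider its regret on the event $\Delta>2G$. It can start level $\ell+1$ only if
$$e_{a,\ell}+\epsilon_\ell\ge\Delta/2.$$
That level costs $O_\alpha(Q(\epsilon_\ell)(1+|\ell-J|))$ queries.

Let $j<J$ be the largest level with $\epsilon_j\ge\Delta/4$. For $\ell>j$, the displayed condition forces $e_{a,\ell}>\Delta/4>\epsilon_\ell$. By (2), this has probability at most $4\delta_\ell\epsilon_\ell/\Delta$. The expected contribution of $a$ is thus at most $O_\alpha(1)$ times
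$$\epsilon_j\sum_{\ell\le j}Q(\epsilon_\ell)(1+J-\ell)+\sum_\ell\delta_\ell\epsilon_\ell Q(\epsilon_\ell)(1+|\ell-J|).$$

The second sum is $O(n\epsilon_J)$, since $\epsilon_\ell Q(\epsilon_\ell)\le2^{q|\ell-J|}\epsilon_JQ(\epsilon_J)$.

For the first, $Q(\epsilon_\ell)\le2^{\ell-j}Q(\epsilon_j)$ gives the bound $O(\epsilon_jQ(\epsilon_j)(1+J-j))$. Each of the two terms of $\epsilon Q(\epsilon)$ is a multiple, by a factor at most one, of $\epsilon^{-\kappa}$ for some $\kappa\ge0$. If $\kappa>0$, then $\epsilon_j^{-\kappa}(1+J-j)=O_\kappa(\epsilon_J^{-\kappa})$. If $\kappa=0$, this quantity is at most $1+J$. So the first sum contributes $O_\alpha(n\epsilon_J+\log2n)$.

Summing over actions gives $O_\alpha(T\epsilon_*+K\log2n)=O_\alpha(\mathsf R(K,T,\Lambda))$.

For rewards in $[-1,1]$, use Theorem 3.3 with $f(y)=y$ and $B=\sigma=\Lambda=1$. The same analysis applies with $q=q_0=1$ and $\epsilon_*=1/n$. ∎

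## C Omitted Proofs for Linear Bandits

*Proof of Theorem 4.1.* Use the instances of Appendix B.1.2 with $K=d$. Take $p$ to be $2^{-q}$ times the upper limit in (7), so that $pB=p^{1/q}\le1/2$. As in QHTB, for $i=2,\dots,d$ set
$$a_1=e_1,\quad a_i=\tfrac23e_1+\tfrac{\sqrt5}3e_i,\qquad\theta^{(0)}=\tfrac{3pB}4e_1,\quad\theta^{(i)}=\theta^{(0)}+\tfrac{3pB}{2\sqrt5}e_i.$$
These parameters have norm at most $2pB\le1$. They realize the null and alternative means, so the bound $Tp^{1/q}/64$ applies. ∎

*Proof of Theorem 4.2.* Lemma C.4 of QHTB and Cauchy–Schwarz give a universal $C\ge1$ with the following property. Every compact $\mathcal V\subset\mathbb R^d$ contains at most $Cd$ points $a_i$, with linear functionals $\gamma_i$, such that
$$a=\sum_i\gamma_i(a)a_i,\qquad\sum_i|\gamma_i(a)|\le C\sqrt d\qquad(a\in\mathcal V).$$

In phase $\ell\ge1$, choose such points in the active set and compute $\widehat\mu_i=\mathrm{Est}(a_i,2^{-\ell},T^{-2})$. Predict the mean of $a$ by $\sum_i\gamma_i(a)\widehat\mu_i$. Put $\eta_\ell=C\sqrt d\,2^{-\ell}$, and retain the actions whose prediction is within $2\eta_\ell$ of the maximum. Stop after $T$ queries. As in Appendix B.2.3, this policy is $\Lambda$-faithful.

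At most $T$ estimator calls are completed, so all are accurate with probability at least $1-1/T$. Failure contributes at most $2$ to the regret. On success, each phase-$\ell$ prediction has error at most $\eta_\ell$. An optimal action therefore survives, and every action used in phase $\ell$ has gap at most $8\eta_\ell$.

Define $\epsilon_*$ and $J$ by (3) with $n=T/d$. All phases after $J$ together cost $O(\sqrt d\,T\epsilon_*)$. Since $\epsilon Q(\epsilon)$ is nonincreasing, each of the first $J\le\log_2T$ phases costs
$$O_\alpha\big(\sqrt d\,2^{-\ell}\cdot d\,Q(2^{-\ell})\log T\big)=O_\alpha(\sqrt d\,T\epsilon_*\log T).$$
Finally, $T\epsilon_*=O(\mathsf R(d,T,\Lambda))$. ∎

## D Omitted Proof for Distinguishing Two Distributions

*Proof of Theorem 5.1.* For the upper bound, take a maximizer $f$ in the definition of $\mathsf D_\Lambda$. Apply Theorem 3.3 with $\sigma=1$, $B=\max|f|$, $\epsilon=\mathsf D_\Lambda/3$ and $\delta=1/3$. Compare the estimate with the midpoint of the two means.

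For the lower bound, suppose that $m$ queries suffice. Apply Lemma B.1 with $T=m$, taking $\Omega$ to be the union of the supports. The payout condition gives $F_j(y)\le m\Lambda P_j(y)$, and always $\sum_yF_j(y)\le m$. Hence
$$f_j(y)=\operatorname{sgn}\big(P_1(y)-P_0(y)\big)\frac{\sqrt{F_j(y)/m}}{\sqrt{P_0(y)}+\sqrt{P_1(y)}}$$
is feasible in the definition of $\mathsf D_\Lambda$. Evaluating the objective at $f_j$ shows that $\sum_yb_y\sqrt{F_j(y)}\le\sqrt m\,\mathsf D_\Lambda$.

At $\Lambda=1$, the second-moment constraints are redundant, so $\mathsf D_1=\|P_1-P_0\|_1=2\,\mathrm{TV}(P_0,P_1)$. Thus $2h\le\mathsf D_1\le\mathsf D_\Lambda$. Applying (4) to the event that the procedure outputs $0$ gives
$$\tfrac19\le7m\mathsf D_\Lambda+\tfrac1{100},$$
so $m\ge1/(70\mathsf D_\Lambda)$. ∎
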